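# On estimation of mixed norms of a regression function: the role of divisibility

Claude

*Autonomous unpublished manuscript*

**Keywords:** non-smooth functionals, mixed norm, minimax lower bound, moment matching.

**Abstract.** Lepski, Nemirovski and Spokoiny showed that, for finite $r$, the $L_r$ norm of a Hölder function observed in white noise can be estimated polynomially faster than the function itself exactly when $r$ is an even integer. We determine how far this gain extends to the mixed norms with exponents $1\le r_1,\dots,r_d<\infty$ on the cube $[0,1]^d$.

Parity turns out to be the first link of a divisibility condition. Let $k$ be the length of the longest initial chain $2\mid r_1\mid\dots\mid r_k$. For smoothness $\beta$ in each variable, the minimax rate is $n^{-\beta/(2\beta+d-1/r_1-\dots-1/r_k)}$ when $k=d$. When $k<d$, this rate can be improved, but only by a power of $\log n$. Thus the exponents from the first failure of divisibility onwards bring no polynomial gain, whether or not they are even. We find the exact power of the logarithm for all exponents when $d\le2$, and under an explicit condition on the exponents when $d\ge3$.

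## 1 Introduction

A norm of a signal can often be estimated more accurately than the signal itself. The basic result is due to Lepski, Nemirovski and Spokoiny (1999), referred to below as LNS. For a function of Hölder smoothness $\beta$ in white noise, they proved that the $L_r$ norm has minimax rate $n^{-\beta/(2\beta+1-1/r)}$ if $r$ is an even integer. For the other finite $r$, they showed that the plug-in rate $n^{-\beta/(2\beta+1)}$ admits at most a logarithmic improvement.

This dichotomy has since been refined and found in other problems. Cai and Low (2011) obtained sharp results for the $\ell_1$ norm of a normal mean. Han, Jiao and Mukherjee (2020) established the rate $(n\log n)^{-\beta/(2\beta+1)}$ for non-even $r$ over Besov balls $B^\beta_{p,\infty}$ with $r\le p<\infty$, and left the logarithmic factor for Hölder balls open. Goldenshluger and Lepski (2020) studied norms of a density. Thépaut and Verzelen (2021) found the parity effect for Schatten norms of a rectangular matrix. They also observed that debiasing the Gram matrix helps for non-even norms, which is the closest precedent we know for the partial gains below.

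In this paper we consider the mixed norms of Benedek and Panzone (1961). One takes the $L_{r_1}$ norm in the first variable, then the $L_{r_2}$ norm in the second, and so on. The pair $(2,1)$, for instance, gives the continuous version of the group lasso norm.

One might expect each even exponent to contribute its own correction $1/r_i$ to the rate. Our main lower bound shows that this is false. The exponent $r_i$ contributes if and only if each of the numbers $2,r_1,\dots,r_{i-1}$ divides the next one in the list $2,r_1,\dots,r_i$. For Lipschitz functions on the square, the exact orders of the minimax risk include the following.

| $(r_1,r_2)$ | minimax risk |
|---|---|
| $(3,6)$ | $(n\log^3n)^{-1/4}$ |
| $(4,2)$, $(4,6)$ | $(n\log^{5/2}n)^{-4/15}$ |
| $(4,8)$ | $n^{-8/29}$ |
| $(2,1)$ | $(n\log^3n)^{-2/7}$ |
| $(2,4)$ | $n^{-4/13}$ |

The lower bounds start from the moment-matching method of LNS. Independent coefficients no longer suffice, and we build a hierarchy of priors with one level for each link of the chain.

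The upper bounds use the unbiased estimation of polynomials by imaginary noise, due to Ibragimov, Nemirovski and Khasminski (1986). They also use a preliminary choice between a smooth and a non-smooth regime, as in Cai and Low (2011) and Han, Jiao and Mukherjee (2020). To reach the exact logarithm we add an extrapolation across bandwidths by analytic continuation and a data-driven choice of kernels.

Section 2 states the results, Section 3 describes the estimators, and Section 4 gives the proofs.

## 2 Problem and main results

We observe
$$dX(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad t\in[0,1]^d,\tag{2.1}$$
where $dW$ is standard white noise. Fix $\beta_1,\dots,\beta_d,L>0$. The class $\Sigma$ consists of the continuous $f$ with $\|f\|_\infty\le1$ that are $(\beta_i,L)$-Hölder in each variable $t_i$. That is, with the other variables fixed, the derivative of order $\lceil\beta_i\rceil-1$ in $t_i$ is Hölder continuous with exponent $\beta_i-\lceil\beta_i\rceil+1$ and constant $L$.

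Let $\mathbf r=(r_1,\dots,r_d)\in[1,\infty)^d$. Put $\|\phi\|_{(0)}=|\phi|$ for a number $\phi$, and for a function of $t_1,\dots,t_i$ put
$$\|\phi\|_{(i)}=\Big(\int_0^1\|\phi(\cdot,t_i)\|_{(i-1)}^{r_i}\,dt_i\Big)^{1/r_i}.$$
The mixed norm is $\|f\|_{\mathbf r}=\|f\|_{(d)}$, and the minimax risk is
$$\mathcal R^*(n)=\inf_{\widehat F}\sup_{f\in\Sigma}E\big|\widehat F-\|f\|_{\mathbf r}\big|.$$

Set $r_0=2$. Let $k\in\{0,\dots,d\}$ be the largest number such that $m_i=r_i/r_{i-1}$ is an integer for all $1\le i\le k$. Define
$$q=r_k,\qquad \omega=\sum_{i=1}^d\frac1{\beta_i}-\sum_{i=1}^k\frac1{r_i\beta_i}.\tag{2.2}$$
Throughout, $c$ and $C$ denote positive constants depending only on $d$, the $\beta_i$ and $\mathbf r$. All statements are for $n$ large enough, with a threshold that may also depend on $L$.

We begin with the case of a broken chain, $k<d$. Let $\vartheta=3/q$ if $k\ge1$ and $\vartheta=1$ if $k=0$, and put
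$$\psi_n(\kappa)=\left(\frac{L^\omega}{n(\log n)^{\kappa\omega+\vartheta}}\right)^{1/(2+\omega)}.\tag{2.3}$$
Let $r_-$ and $r_+$ be the smallest and the largest of $r_{k+1},\dots,r_d$.

**Theorem 2.1.** *Let $k<d$. Put $\kappa=1$ if*
$$\frac1{r_-}<\frac2q+\Big(1-\frac2q\Big)\frac2{r_+},\tag{2.4}$$
*and $\kappa=2/q$ otherwise. Then $\mathcal R^*(n)\le C\psi_n(\kappa)$.*

The corresponding lower bound holds whatever the exponents $r_{k+1},\dots,r_d$ are.

**Theorem 2.2.** *Let $k<d$. Then $\mathcal R^*(n)\ge c\,\psi_n(1)$.*

For a complete chain there is no logarithmic factor.

**Theorem 2.3.** *Let $k=d$. Then $c\le(n/L^\omega)^{1/(2+\omega)}\mathcal R^*(n)\le C$.*

If $q=2$, then $\kappa=1$ in either case of Theorem 2.1. If $q\ge4$, then (2.4) follows from $r_-\ge q/2$, and also from $r_+<2r_-$. This gives the following consequence.

**Corollary 2.1.** *Let $k<d$. If $q=2$, or $r_-\ge q/2$, or $r_+<2r_-$, then $\mathcal R^*(n)\asymp\psi_n(1)$. This covers $k=0$ and $k=d-1$, and hence every broken chain with $d\le2$.*

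**Remark 2.1.** For $d=1$ and non-even $r$, the rate is $n^{-\beta/(2\beta+1)}(\log n)^{-(\beta+1)/(2\beta+1)}$. Thus neither of the two bounds of LNS for the $L_1$ norm is sharp, and Hölder balls behave differently from the Besov balls mentioned above.

**Remark 2.2.** The power of $n$ is determined for all finite exponents. If $q\ge4$ and (2.4) fails, which requires $d\ge3$, our bounds differ by a power of $\log n$, and we do not know the exact one.

## 3 Estimation procedures

Let $K=\lceil\log n\rceil$ and $\beta_*=\min_i\beta_i$. We fix a target accuracy $\psi$ and an amplitude $A$ as follows.

- If $k=d$, put $\psi=A=(L^\omega/n)^{1/(2+\omega)}$.
- If $k<d$, put $\psi=\psi_n(\kappa)$, $A=K^\kappa\psi$ and $\lambda=K^{2/q}\psi$.

In both cases let
$$N_i=\lceil(L/A)^{1/\beta_i}\rceil,\qquad \nu_0=\sqrt{N_1\cdots N_d/n},\qquad \nu_i=\nu_{i-1}N_i^{-1/(2r_i)},\qquad\nu=\nu_k.\tag{3.1}$$
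Then $n^c\le N_i\le n^C$ and $\nu^2\asymp n^{-1}(L/A)^\omega$. Hence
$$\nu\asymp\psi\quad(k=d),\qquad\qquad \nu\asymp K^{\vartheta/2}\psi\quad(k<d).\tag{3.2}$$

We call $u=(t_1,\dots,t_k)$ the inner variables and $v=(t_{k+1},\dots,t_d)$ the outer variables. We write $\langle\phi\rangle=\|\phi\|_{(k)}$, and $\|\cdot\|_{\rm out}$ for the mixed norm in $v$. When $k=0$, a function of $u$ is a number.

The *cells of level $j$* are obtained by cutting axis $i$ into $2^jN_i$ equal intervals. In any group of variables, the *projection of level $j$* is the orthogonal projection onto functions that are, on each cell, polynomials of degree less than $\beta_i$ in $t_i$. Its kernel is dominated by $C$ times a convolution kernel of mass one. It is therefore bounded in the uniform norm and in every mixed norm. Being a product of one-dimensional projections, it changes any $f\in\Sigma$ by at most $CA2^{-j\beta_*}$ uniformly. We write $\Pi_j$ for the projection in the inner variables.

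### 3.1 Polynomial functionals and the case $k=d$

For complex-valued $\phi$ define
$$G_0(\phi)=\phi^2,\qquad G_i(\phi)=\int_0^1G_{i-1}(\phi(\cdot,t_i))^{m_i}dt_i,\qquad G=G_k.$$
Then $G$ is a homogeneous polynomial of degree $q$, and $G(\phi)=\langle\phi\rangle^q$ for real $\phi$. It is the integral of a product of $q$ values of $\phi$ against a positive measure, so
$$|G(\phi+\eta)-G(\phi)|\le G(|\phi|+|\eta|)-G(|\phi|)\le(\langle\phi\rangle+\langle\eta\rangle)^q-\langle\phi\rangle^q.\tag{3.3}$$

Write $[Z]_p=(E|Z|^p)^{1/p}$. Suppose a vector $\phi$ of a finite-dimensional real space is observed as $\phi+\xi$, where $\xi$ is centered Gaussian with known covariance. Let $\xi'$ be an independent copy of $\xi$, and put $\zeta=\xi+\mathrm i\xi'$. For a real polynomial $\Phi$, the quantity $\widehat\Phi=E_{\xi'}\Phi(\phi+\zeta)$ is a real statistic. The law of $\zeta$ is *circular*, that is, invariant under multiplication by complex numbers of modulus one. Therefore
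$$E\widehat\Phi=\Phi(\phi),\qquad[\widehat\Phi-x]_p\le[\Phi(\phi+\zeta)-x]_p\quad(x\in\mathbb R,\ p\ge1).\tag{3.4}$$
A hat over a polynomial always denotes this estimator.

For $k=d$ we apply this to $\phi=\Pi_0f$, and estimate $\|f\|_{\mathbf r}$ by $\widehat G_+^{1/q}$.

### 3.2 The case $k<d$

Write $r=r_{k+1}$ and $s=r/q$, so that $s$ is not an integer. Our aim is to estimate $G(f(\cdot,v))^s$ for every $v$ with small bias. The variance may be large, since integration in $t_{k+1}$ will reduce it.

Let $J$ be the least integer with $2^{J\beta_*}\ge K$. Cut each outer cell of level $J$ into $n$ equal parts along each axis. We call the resulting boxes *atoms*; there are at most $n^C$ of them. Let $\mathcal P$ be the space of polynomials in $v$ of degree less than $\beta_i$ in $t_i$.

Fix an atom, and let $I_j$ be the outer cell of level $j$ containing it. A *ladder of weight $a\ge1$* is a sequence of kernels $H_0,\dots,H_J$ such that:

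- (H.1) $H_j$ vanishes outside $I_j$;
- (H.2) for some point $v_j$ of the atom, $\int H_jP=P(v_j)$ for all $P\in\mathcal P$;
- (H.3) $\int|H_j|\le C_0$ and $\int H_j^2\le C_0a^22^j/|I_j|$.

Here $C_0$ is the constant of Lemma 4.3. A ladder defines the following functions of $u$:
$$\bar f_j=\int H_j(v')\,\Pi_jf(\cdot,v')\,dv',\qquad\phi_0=\bar f_0,\qquad\phi_j=\bar f_j-\bar f_{j-1},\qquad\phi(z)=\sum_{j=0}^Jz^j\phi_j,$$
where $z$ is a complex parameter.

Let $f^*$ be the projection of $f$ of level $J$ in the outer variables, with $v$ replaced by the center of its atom. A polynomial in $\mathcal P$ bounded by $C$ on a cell varies by at most $C/n$ on an atom. Hence $\|f-f^*\|_\infty\le CA2^{-J\beta_*}\le C\psi$. Together with (H.1)–(H.3), this gives $\|\bar f_j-f(\cdot,v)\|_\infty\le CA2^{-j\beta_*}$ for $v$ in the atom. Thus
$$\|\phi_j\|_\infty\le A_j:=C_1A2^{-j\beta_*}\quad(j\ge1),\qquad\|\phi(1)-f^*(\cdot,v)\|_\infty\le C\psi.\tag{3.5}$$

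The functions $\phi_j$ are observed with centered, jointly Gaussian errors $\xi_j$ satisfying
$$E\xi_j(u)^2\le Ca^22^{j(d+1)}\nu_0^2.\tag{3.6}$$
The restrictions of $(\xi_j)_j$ to distinct inner cells of level $0$ are independent. They involve only the noise on $[0,1]^k\times I_0$.

We choose among a finite list of ladders. Call a union of atoms in $I_0$ *simple* if it consists of the atoms whose centers satisfy $P\le0$, where $P$ is a polynomial of total degree at most $q\sum\beta_i$ on each cell of level $J$. These $P$ form a linear space of dimension at most $K^C$. The usual count of sign patterns of linear forms shows that there are at most $\exp(K^C)$ simple sets.

Put $a_l=2^{l(1-2/q)}$. For every simple $S$ and every integer $l\ge0$ with $2^l\le K$, we list one ladder of weight $a_l$ whose kernels vanish outside $S$, if such a ladder exists. By Lemma 4.3, the list contains a ladder of weight $1$.

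We also need polynomials $Q_D$ of degree at most $D$ such that, with $\tau=D^{-2}$,
$$|Q_D(x)-x^s|\le C\min\{\tau^s,\ \tau(\tau+x)^{s-1}\},\qquad0\le x\le1.\tag{3.7}$$
For every $s>0$, the best uniform approximation of $x^s$ on $[0,1]$ has error at most $C\tau^s$; see Timan (1963). This gives (3.7) if $s>1$. If $s<1$, let $P$ approximate $x^{s+1}$ on $[0,2]$ within $C\tau^{s+1}$, with $P(0)=0$. Then $Q_D(x)=P(x+\tau)/(x+\tau)$ satisfies (3.7), because $(x+\tau)^s-x^s\le\tau(x+\tau)^{s-1}$.

Finally, put
$$V(\phi)=\frac{d^2}{dx^2}G(\phi+x)\Big|_{x=0},\qquad R=2^{\beta_*/q},\qquad D=\lfloor\delta K\rfloor,$$
where $x$ stands for a constant function. The constants $C_2\ge1$, $C_3$ and $\delta$ below are fixed in Section 4, in this order.

By adding artificial noise, we split (2.1) into three independent samples, each with $n/3$ in place of $n$. By Jensen's inequality, the randomization can be removed at the end. Steps 1–3 are carried out at each atom.

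**Step 1 (first sample).** For every listed ladder compute
$$b=C_2a\lambda+\sum_{j=1}^JR^j\Big[A_j^2\big(\widehat V(\phi_j)+\psi^{q-2}\big)_+\Big]^{1/q}.\tag{3.8}$$
Keep a ladder with the smallest $b$.

**Step 2 (second sample).** Compute $\widehat g=\widehat G(\phi_0)_+^{1/q}$ and $B=(\widehat g+b)^q-\widehat g^{\,q}$. If $\widehat g^{\,q}\le2B$, put $Q(x)=(3B)^sQ_D(x/(3B))$. Otherwise let $Q$ be the Taylor polynomial of $x^s$ of degree $D$ at $\widehat g^{\,q}$.

**Step 3 (third sample).** Expand
$$Q\big(G(\phi(z))\big)-\widehat g^{\,r}=\sum_l\Psi_lz^l.\tag{3.9}$$
Given the first two samples, each $\Psi_l$ is a real polynomial in $(\phi_0,\dots,\phi_J)$. For $v$ in the atom, put
$$T(v)=\widehat g^{\,r}+\sum_{l\le C_3D}\widehat\Psi_l.$$

**Step 4.** Write $v=(t,w)$ with $t=t_{k+1}$. Let $\|\cdot\|'$ be the mixed norm in $w$, or the absolute value if $k=d-1$. The estimator is $\min\{1,\|\widehat F\|'\}$, where
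$$\widehat F(w)=\Big(\int_0^1T(t,w)\,dt\Big)_+^{1/r}.$$

**Remark 3.1.** We need the value of (3.9) at $z=1$, where the bandwidth is finest. Smoothness controls this series on $|z|=R>1$, so it can be truncated after $O(D)$ terms. On a small circle the noise is only that of the coarsest bandwidth, and Cauchy's formula there controls the variance of the retained terms.

## 4 Proofs

We use two standard moment inequalities. If $Z$ is a polynomial of degree at most $q$ in Gaussian variables, then
$$[Z]_p\le Cp^{q/2}[Z]_2,\qquad p\ge2;\tag{4.1}$$
see Janson (1997, Chapter 5). For independent centered variables $Z_I$ and $p\ge2$, Pinelis (1994, Theorem 4.1) gives
$$\Big[\sum Z_I\Big]_p\le C\sqrt p\Big(\sum[Z_I]_2^2\Big)^{1/2}+Cp\big[\max|Z_I|\big]_p.\tag{4.2}$$
For fixed $p$, the right side is at most $C(\sum[Z_I]_p^2)^{1/2}$.

We also need the following bound, valid for real $x$ and for $y\ge0$, $h>0$, $p\ge1$:
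$$|x_+^{1/p}-y|\le h+2^{p-1}\frac{|x-y^p|}{(y+h)^{p-1}}.\tag{4.3}$$
Indeed, for $y\ge h$ the left side is at most $|x-y^p|/y^{p-1}$. For $y<h$ it is at most $|x-y^p|^{1/p}\le h+|x-y^p|/h^{p-1}$.

### 4.1 Proof of the upper bound in Theorem 2.1

The first lemma also applies when $k=d$.

**Lemma 4.1.** *Let $\zeta$ be a finite-dimensional circular Gaussian field on $[0,1]^k$, independent on distinct cells of level $0$, with $[\zeta(u)]_2\le a\nu_0$ for all $u$. Let $\phi$ be bounded and complex-valued, and put $Z=G(\phi+\zeta)-G(\phi)$. Then*
$$[Z]_2\le Ca\nu(\langle\phi\rangle+a\nu)^{q-1},\tag{4.4}$$
$$[Z]_K\le Cn^{-c}a\nu\langle\phi\rangle^{q-1}+C\sqrt K(a\nu)^q\qquad\text{if }k\ge1,\tag{4.5}$$
$$[Z]_K\le Ca\lambda(\langle\phi\rangle+a\lambda)^{q-1}\qquad\text{if }k<d.\tag{4.6}$$

*Proof.* By homogeneity, assume $a=1$. We prove (4.4) by induction on $i$, with $G_i,\nu_i,r_i$ in place of $G,\nu,q$. For $i=0$ it follows from $Z=2\phi\zeta+\zeta^2$.

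For the induction step, write $p=r_i$, $N=N_i$ and $g(t)=\|\phi(\cdot,t)\|_{(i-1)}$. Put
$$Z(t)=G_{i-1}\big((\phi+\zeta)(\cdot,t)\big)^{m_i}-G_{i-1}\big(\phi(\cdot,t)\big)^{m_i}.$$
This variable is centered by circularity. The induction hypothesis, the binomial formula and (4.1) give
$$[Z(t)]_2\le C\big(\nu_{i-1}g(t)^{p-1}+\nu_{i-1}^p\big).$$
The integrals $Z_I$ of $Z(t)$ over the $N$ intervals $I$ of level $0$ are independent. Hölder's inequality and (3.1) give
$$[Z_I]_2\le CN^{-1/(2p)}\nu_i\Big(\int_Ig^p\Big)^{1-1/p}+CN^{-1/2}\nu_i^p.\tag{4.7}$$
Since $2(1-1/p)\ge1$, it follows that
$$\Big(\sum_I[Z_I]_2^2\Big)^{1/2}\le CN^{-1/(2p)}\nu_i\|\phi\|_{(i)}^{p-1}+C\nu_i^p.\tag{4.8}$$
This completes the induction.

For $i=k\ge1$, apply (4.2) with exponent $K$. By (4.1),
$$\big[\max|Z_I|\big]_K\le N^{1/K}\max[Z_I]_K\le K^C\max[Z_I]_2.$$
Thus (4.7) and (4.8) give (4.5), and (4.6) follows from (3.2). For $k=0$ we have $[Z]_K\le C(\sqrt K\nu|\phi|+K\nu^2)$ and $\sqrt K\nu\asymp\lambda$, which again gives (4.6). ∎

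**Lemma 4.2.** *For real $\phi$, one has $G(\phi)\le\|\phi\|_\infty^2V(\phi)$ and $0\le V(\phi)\le C\langle\phi\rangle^{q-2}$.*

*Proof.* Let primes denote derivatives in the direction of the constant function $1$. Then $G_0''=2$ and $G_i''\ge\int G_{i-1}^{m_i-1}G_{i-1}''\,dt_i$. Induction gives $V\ge0$ and the first inequality. For $q=2$ we have $V\equiv2$. For $q\ge4$, apply Cauchy's estimate to $x\mapsto G(\phi+x)$ on the circle $|x|=\langle\phi\rangle$. ∎

The next lemma adapts the optimal design argument of Kiefer and Wolfowitz (1960).

**Lemma 4.3.** *There is a constant $C_0$ with the following property. Let $I$ be an outer cell, let $S\subset I$ be measurable, and let $0<\theta\le1$. For every $v\in S$ outside an exceptional set of measure at most $\theta|I|$, there is a kernel $H$ vanishing outside $S$ such that*
$$\int HP=P(v)\quad(P\in\mathcal P),\qquad\int|H|\le C_0,\qquad\int H^2\le\frac{C_0}{\theta|I|}.$$
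*If $|S|\ge|I|/2$, the exceptional set is empty.*

*Proof.* Let $\Phi$ be the column vector of a basis of $\mathcal P$. For a weight $0\le\rho\le1_S$ with $\int\rho=\tau>0$, put
$$M_\rho=\int\rho\,\Phi\Phi^\top,\qquad\ell(v)=\Phi(v)^\top M_\rho^{-1}\Phi(v),\qquad H=\rho\,\Phi^\top M_\rho^{-1}\Phi(v).$$
This kernel reproduces $\mathcal P$ at $v$. It satisfies $\int H^2\le\ell(v)$ and $(\int|H|)^2\le\tau\ell(v)$. It therefore suffices to obtain $\ell(v)\le C/\tau$ with $\tau\ge\theta|I|/2$.

If $|S|\ge|I|/2$, take $\rho=1_S$. By scaling and compactness, every $P\in\mathcal P$ satisfies $|P|\ge c\max_I|P|$ on three quarters of $I$. Hence $\ell(v)=\sup_PP(v)^2/\int_SP^2\le C/|I|$ everywhere in $I$.

Otherwise we may assume $|S|>\tau:=\theta|I|$. Choose $\rho$ to maximize $\det M_\rho$, which is possible by weak compactness. The gradient of $\log\det M_\rho$ in $\rho$ is $\ell$, and $\int\rho\ell=\dim\mathcal P$. Consequently $\ell\le\dim\mathcal P/\tau$ almost everywhere on $S\cap\{\rho<1\}$: if not, moving some mass to the points where this fails would increase the determinant. Finally, $|\{\rho=1\}|\le\tau$. ∎

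**Lemma 4.4.** *If $C_2$ is large enough, there is an event $\Omega$ of probability at least $1-2/n$, determined by the first two samples, on which the following hold at every atom:*

1. *$|\widehat V(\phi_j)-V(\phi_j)|\le\psi^{q-2}$ for all listed ladders and all $1\le j\le J$;*
2. *$|\widehat g-\langle\phi_0\rangle|\le C_2a\lambda$ for the selected ladder.*

*Proof.* The first claim is trivial for $q=2$. Let $q\ge4$, so that $k\ge1$. Express $V$ by Cauchy's formula on the circle $|x|=n^\eta\psi$, and apply (4.5) at $\phi_j+x$. The noise factor in Lemma 4.1 is at most $K^C$, by (3.6). Also $\nu\le K^C\psi$ and $\langle\phi_j+x\rangle\le2n^\eta\psi$. By (3.4),
$$[\widehat V(\phi_j)-V(\phi_j)]_2\le K^C\big(n^{-c+\eta(q-3)}+n^{-2\eta}\big)\psi^{q-2}.$$
For small $\eta>0$ this is at most $n^{-c}\psi^{q-2}$, with a new $c$. By (4.1) and Markov's inequality, the claim fails for a given atom, ladder and $j$ with probability at most $\exp(-n^c)$. There are at most $\exp(K^C)$ such triples.

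For the second claim, condition on the first sample. By (4.6) and Markov's inequality of order $K$,
$$|\widehat G(\phi_0)-G(\phi_0)|\le Ca\lambda(\langle\phi_0\rangle+a\lambda)^{q-1}$$
holds at all atoms with probability at least $1-1/n$. Now use (4.3) with $h=a\lambda$. ∎

For the rest of this subsection we work on $\Omega$, and expectations refer to the third sample. Put
$$g(v)=\langle f^*(\cdot,v)\rangle,\qquad\varepsilon(v)=K^{-2/q}b(v),\qquad\gamma=r_-.$$
Note that $\varepsilon\ge\psi$.

**Lemma 4.5.** *One has $b\le CK\psi$. Moreover, there is a function $\varepsilon_*\ge0$ with*
$$\|\varepsilon_*\|_{\rm out}^\gamma\le C\psi(\psi+\|f\|_{\mathbf r})^{\gamma-1}\tag{4.9}$$
*such that at every $v$, either $\varepsilon^q\le C\psi^2(\psi+g)^{q-2}$ or $\varepsilon\le C\varepsilon_*$.*

*Proof.* We have $R^jA_j^{2/q}=CA^{2/q}R^{-j}$. By Lemmas 4.2 and 4.4 and the minimality of $b$, every listed ladder gives the bound
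$$b\le Ca\lambda+CA^{2/q}\Big(\psi+\max_{j\ge1}\langle\phi_j\rangle\Big)^{1-2/q}.\tag{4.10}$$
A ladder of weight $1$ and (3.5) give $b\le C(\lambda+A)\le CK\psi$. If $\kappa=2/q$, then $A=\lambda$ and $\varepsilon\le C\psi$, so we take $\varepsilon_*=0$.

It remains to treat $q\ge4$ under (2.4), when $A=K\psi$. Let $S_l=\{g\le2^l\psi\}$. Its intersection with each cell of level $0$ is simple. For $2^l\le K$, let $E_l$ be the union of the atoms in $S_l$ that have no ladder of weight $a_l$ supported in $S_l$. For $2^l>K$, let $E_l$ be empty. We claim that
$$\varepsilon\le Ca_l\psi\quad\text{on }S_l\setminus E_l.$$
For $2^l>K$ this follows from $b\le CK\psi$. Otherwise a listed ladder of weight $a_l$ is supported in $S_l$. It has $\langle\phi_j\rangle\le C2^l\psi$, so (4.10) gives $b\le Ca_l\lambda$, as claimed.

Put $\varepsilon_*=\psi\sum_la_l1_{E_l}$. Given $v$, take the least $l$ with $v\in S_l\setminus E_l$. If $l=0$ or $v\notin S_{l-1}$, then $2^l\psi\le2(\psi+g(v))$, and the first alternative holds. Otherwise $v\in E_{l-1}$, and the second holds.

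To prove (4.9), apply Lemma 4.3 to $S_l\cap I$ for each cell $I$ of level $j$, with $\theta=2^{-j}a_l^{-2}$. Let $E_{lj}$ be the union of the exceptional sets, so that $E_l\subset\bigcup_jE_{lj}$. Let $U$ be the union of the cells of level $j$ in which $S_l$ has density below $1/2$. Writing $\mathcal A$ for averaging over the cells of level $j$, we have
$$\mathcal A1_{E_{lj}}\le\theta1_U,\qquad1_U\le2\mathcal A1_{S_l^c}.$$

The operator $\mathcal A$ is a mean of coordinatewise cyclic shifts inside the cells, and these shifts preserve mixed norms. The functional $\|h\|_{\rm out}$ is convex. The functional $\|h^{1/r_+}\|_{\rm out}^{r_+}$ is concave on $h\ge0$, because its exponents $r_i/r_+$ are at most one. Therefore
$$\|1_{E_{lj}}\|_{\rm out}\le\theta^{1/r_+}\|1_U\|_{\rm out}\le2\theta^{1/r_+}\|1_{S_l^c}\|_{\rm out}.$$
Also
$$\|1_{S_l^c}\|_{\rm out}\le\min\Big\{1,\frac{\|g\|_{\rm out}}{2^l\psi}\Big\}\le\Big(\frac{\|g\|_{\rm out}}{2^l\psi}\Big)^{1-1/\gamma}.$$
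Summing over $j$ and $l$ gives
$$\|\varepsilon_*\|_{\rm out}\le C\psi^{1/\gamma}\|g\|_{\rm out}^{1-1/\gamma}\sum_{l\ge0}2^{\,l\left(\frac1\gamma-\frac2q-(1-\frac2q)\frac2{r_+}\right)}.$$
The series converges by (2.4), and $\|g\|_{\rm out}\le\|f\|_{\mathbf r}+C\psi$. ∎

**Lemma 4.6.** *Let $p=\max\{2,r_+\}$. If $C_3$ is large enough and $\delta$ is then small enough, then at every $v$*
$$|ET-g^r|\le C\psi(\psi+g)^{r-1}+C\varepsilon_*^r,\qquad[T-ET]_p\le N_{k+1}^{1/(2r)}\psi(\psi+g)^{r-1}.$$

*Proof.* By Lemmas 4.2 and 4.4, the $j$th term of the sum in (3.8) is at least $R^j\langle\phi_j\rangle$. Hence, for $|z|\le R$,
$$|\widehat g-\langle\phi_0\rangle|+\langle\phi(z)-\phi_0\rangle\le b.$$
With (3.3), this gives
$$|\langle\phi(z)\rangle-\widehat g|\le b,\qquad|G(\phi(z))-\widehat g^{\,q}|\le B.\tag{4.11}$$
Put $M=b(\widehat g+b)^{r-1}$. From (3.5), (4.11) and $b\le CK\psi$ we get
$$M\le CK^r\psi(\psi+g)^{r-1}.\tag{4.12}$$

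*The polynomial $Q$.* We claim that, for $x\ge0$ with $|x-\widehat g^{\,q}|\le B$,
$$|Q(x)-x^s|\le C\min\{\varepsilon^r,\ \varepsilon^q(\varepsilon^q+x)^{s-1}\}+C2^{-D}M.\tag{4.13}$$
We also claim that $|Q(x)-\widehat g^{\,r}|\le CM$ there, with a constant independent of $\delta$.

Note that $B\asymp b(\widehat g+b)^{q-1}$. If $\widehat g^{\,q}\le2B$, then $\widehat g\le Cb$, $B\asymp b^q$ and $B/D^2\asymp\varepsilon^q$, so both claims follow from (3.7). Otherwise $\widehat g>b$, and both follow from the binomial series, whose argument has modulus at most $B/\widehat g^{\,q}<1/2$.

A polynomial of degree $D$ bounded by one on $[0,1]$ has coefficients bounded by $C^D$. Hence, for all complex $x$,
$$|Q(x)-\widehat g^{\,r}|\le C^DM\big(1+|x-\widehat g^{\,q}|/B\big)^D.\tag{4.14}$$
Here and below, the constants raised to the power $D$ do not depend on $\delta$.

*Bias.* By (4.11) and (4.14), the function (3.9) is bounded by $C^DM$ on $|z|=R$. Thus $|\Psi_l|\le C^DMR^{-l}$, and for large $C_3$,
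$$|ET-Q(G(\phi(1)))|\le C2^{-D}M.$$
Apply (4.13) at $x=\langle\phi(1)\rangle^q$. Since $|\langle\phi(1)\rangle-g|\le C\psi$, $\varepsilon\ge\psi$ and $2^{-D}K^r\to0$, we obtain
$$|ET-g^r|\le C\psi(\psi+g)^{r-1}+C\min\{\varepsilon^r,\ \varepsilon^q(\varepsilon+g)^{r-q}\}.$$
Under the first alternative of Lemma 4.5 we have $\varepsilon+g\asymp\psi+g$. The minimum is then at most $C\psi^2(\psi+g)^{r-2}\le C\psi(\psi+g)^{r-1}$. Under the second alternative it is at most $C\varepsilon_*^r$.

*Moments.* Let $\zeta_j=\xi_j+\mathrm i\xi_j'$ be the complex errors used in (3.4), and put $\zeta(z)=\sum z^j\zeta_j$. On the circle $|z|=2^{-(d+1)}$, (3.6) shows that $\zeta(z)$ satisfies the conditions of Lemma 4.1 with $Ca$ in place of $a$. Since $a\lambda\le b$, (4.6) and (4.11) give
$$\big[G(\phi(z)+\zeta(z))-\widehat g^{\,q}\big]_K\le CB.$$
Take $\delta\le1/p$, so that $pD\le K$. By (4.14), the function (3.9) evaluated at $\phi(z)+\zeta(z)$ has $[\cdot]_p$ at most $C^DM$ on this circle. Cauchy's formula and (3.4) give
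$$[\widehat\Psi_l]_p\le2^{l(d+1)}C^DM.$$
Summing over $l\le C_3D$ yields $[T-ET]_p\le C^DM$. Since $N_{k+1}\ge n^c$, the claim follows from (4.12) when $\delta$ is small. ∎

We now finish the proof of the theorem. Fix $w$, and put
$$F(w)=\Big(\int g(t,w)^rdt\Big)^{1/r},\qquad Y(w)=\int T(t,w)\,dt.$$
The integrals of $T(\cdot,w)$ over the $N_{k+1}$ intervals $I$ of level $0$ are independent. By Hölder's inequality, the numbers $y_I=\int_I(\psi+g)^{r-1}dt$ satisfy
$$\sum y_I\le(\psi+F)^{r-1},\qquad\max y_I\le N_{k+1}^{-1/r}(\psi+F)^{r-1}.$$
Thus (4.2) and Lemma 4.6 give $[Y-EY]_p\le C\psi(\psi+F)^{r-1}$. Together with the bias bound, this lets us write $Y=F^r+\Delta_1+\Delta_2$, where
$$[\Delta_1]_p\le C\psi(\psi+F)^{r-1},\qquad|\Delta_2|\le C\int\varepsilon_*(t,w)^rdt.$$

Let $\bar F=(F^r+\Delta_1)_+^{1/r}$. By (4.3), $[\bar F(w)-F(w)]_p\le C\psi$ for every $w$. The norm $\|\cdot\|'$ is dominated by the $L_p$ norm, and $\|F\|'=\|f^*\|_{\mathbf r}$. Hence
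$$\Delta:=\big|\|\bar F\|'-\|f\|_{\mathbf r}\big|\qquad\text{satisfies}\qquad E\Delta\le C\psi.$$

Since $\gamma\le r$, we have $|\widehat F^\gamma-\bar F^\gamma|\le|\Delta_2|^{\gamma/r}$. The triangle inequality for the mixed norm with exponents $r_i/\gamma\ge1$, together with (4.9), gives
$$\big|(\|\widehat F\|')^\gamma-(\|\bar F\|')^\gamma\big|\le C\|\varepsilon_*\|_{\rm out}^\gamma\le C\psi(\psi+\|f\|_{\mathbf r})^{\gamma-1}.$$
Apply (4.3) with exponent $\gamma$, $y=\|\bar F\|'$ and $h=\psi+\Delta$. As $y+h\ge\psi+\|f\|_{\mathbf r}$, we get
$$\big|\|\widehat F\|'-\|f\|_{\mathbf r}\big|\le C\psi+2\Delta.$$
The conditional risk on $\Omega$ is therefore at most $C\psi$. The estimator and its target both lie in $[0,1]$, so the complement of $\Omega$ contributes at most $2/n\le\psi$. ∎

### 4.2 Proof of the upper bound in Theorem 2.3

The error in the observation of $\Pi_0f$ is independent across cells of level $0$, and its variance is at most $C\nu_0^2$. By (3.4), (4.4) and (4.3) with $h=\nu$,
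$$E\big|\widehat G_+^{1/q}-\|\Pi_0f\|_{\mathbf r}\big|\le C\nu.$$
It remains to note that $\|f-\Pi_0f\|_\infty\le CA$ and $\nu\asymp A=\psi$. ∎

### 4.3 Proof of the lower bound in Theorem 2.3

The reduction and the priors of this subsection apply for every $k$. When $k<d$, we use the parameters of Section 3 with $\kappa=1$.

Fix a nonzero $C^\infty$ function $\chi$ supported in $(0,1)$, with $0\le\chi\le1$. For an array $\theta$ of size $N_1\times\dots\times N_d$, put
$$f_\theta(t)=\sum_{\mathbf j}\theta_{\mathbf j}\prod_{i=1}^d\chi(N_it_i-j_i+1).$$
We have $AN_i^{\beta_i}\le CL$. After multiplying $\chi$ by a small constant, $f_\theta\in\Sigma$ whenever $\max|\theta_{\mathbf j}|\le A$.

Identify arrays with step functions. Then $\|f_\theta\|_{\mathbf r}=\|\theta\|_{\mathbf r}\prod_i\|\chi\|_{L_{r_i}}$. A sufficient statistic for this submodel consists of independent variables
$$Y_{\mathbf j}\sim\mathcal N(\theta_{\mathbf j},\sigma^2),\qquad\sigma=\nu_0\|\chi\|_{L_2}^{-d}\ge\nu_0.$$

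We use the two-prior argument in the following form. Suppose that, under two priors on admissible arrays, $\|\theta\|_{\mathbf r}/\alpha$ lies within $o(1)$ of two respective numbers with probability $1-o(1)$. Suppose that these numbers differ by at least $c$, and that the two laws of the observations are at total variation distance at most $1/2$. Comparing any estimator with the midpoint gives a test whose two error probabilities sum to at least $1/2$. Hence
$$\mathcal R^*(n)\ge c\alpha.\tag{4.15}$$

The key step is to construct priors on inner blocks under which $G$ is nearly prescribed, while the observations carry no more information about it than a Gaussian shift with noise of order $\nu^q$.

**Proposition 4.1.** *Let $1\le T\le K^2$ and $0<\alpha\le\nu$. There are a number $x_*\ge0$, depending only on $\mathbf r$, and priors indexed by $x\in[x_*,x_*+T]$ on arrays of size $N_1\times\dots\times N_k$, with the following properties.*

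*(a) All entries are bounded in absolute value by $C\alpha\sqrt T$.*

*(b) With probability at least $1-\exp(-n^c)$, one has $|G(\theta)/\alpha^q-x|\le n^{-c}$.*

*(c) The laws $P_x$ of the observations satisfy*
$$\int\frac{dP_x}{dP_{x_*}}\frac{dP_{x'}}{dP_{x_*}}\,dP_{x_*}=\sum_{l\ge0}c_l(x-x_*)^l(x'-x_*)^l,\qquad0\le c_l\le\frac{\Lambda^l}{l!},\tag{4.16}$$
*where $\Lambda=C(\alpha/\nu)^{2q}$. If $k=0$, then $l!$ may be replaced by $(2l)!$.*

*Proof.* Put $T_k=T$ and $T_{i-1}=2m_iT_i$. By induction on $i$, we construct priors on arrays of size $N_1\times\dots\times N_i$, indexed by $x\in[x_i,x_i+T_i]$. Their observation laws $P^i_x$ will satisfy (4.16) with base point $x_i$ and with
$$\Lambda_i=C(\alpha/\nu_i)^{2r_i}.$$

For $i=0$, let $x_0=0$, and let the single entry be $\pm\alpha\sqrt x$ with a fair random sign. The integral in (4.16) equals
$$\cosh\big(\alpha^2\sqrt{xx'}/\sigma^2\big)=\sum_{l\ge0}\frac{(\alpha/\sigma)^{4l}(xx')^l}{(2l)!},$$
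which has the required form.

For the induction step, write $m=m_i$. Let $\mu^\circ$ be the uniform distribution on the $m$ points $x_{i-1},x_{i-1}+1,\dots,x_{i-1}+m-1$. Let $\dot\mu$ be the signed measure representing the divided difference of order $m$ at these points and at $x_{i-1}+T_{i-1}$. It annihilates polynomials of degree below $m$, and $\int y^m\dot\mu(dy)=1$. By the mean value theorem for divided differences,
$$\Big|\int(y-x_{i-1})^l\dot\mu(dy)\Big|\le\binom lmT_{i-1}^{\,l-m},\qquad l\ge m.\tag{4.17}$$

The weight of $\dot\mu$ at the last point is positive. Its other weights are at most $1/(T_{i-1}-m+1)\le1/(mT_i)$ in absolute value. Put $x_i=\int y^m\mu^\circ(dy)$. Then
$$\mu_x=\mu^\circ+(x-x_i)\dot\mu,\qquad x_i\le x\le x_i+T_i,$$
is a probability measure. Its moments of order below $m$ do not depend on $x$, and its $m$th moment is $x$.

The prior of level $i$ with index $x$ is defined as follows. Draw $N_i$ independent indices $y$ from $\mu_x$. Then fill the $N_i$ slices of the array independently, using the priors of level $i-1$ with these indices.

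Put $P^\circ=\int P_y^{i-1}\mu^\circ(dy)$ and $\dot P=\int P_y^{i-1}\dot\mu(dy)$. Then $P_x^i=(P^\circ+(x-x_i)\dot P)^{\otimes N_i}$. Since $\dot P$ has total mass zero, the integral in (4.16) at level $i$ is exactly
$$\big(1+\varkappa(x-x_i)(x'-x_i)\big)^{N_i},\qquad\varkappa=\int\Big(\frac{d\dot P}{dP^\circ}\Big)^2dP^\circ.$$

We have $P^\circ\ge P^{i-1}_{x_{i-1}}/m$. Also $\Lambda_{i-1}T_{i-1}^2\le1$, because $\alpha/\nu_{i-1}\le N_k^{-1/(2q)}\le n^{-c}$ and $T_{i-1}\le CK^2$. The induction hypothesis and (4.17) therefore give
$$\varkappa\le m\sum_{l\ge m}\frac{\Lambda_{i-1}^l}{l!}\,4^lT_{i-1}^{2(l-m)}\le me^4\Lambda_{i-1}^m.$$
The new coefficients satisfy $\binom{N_i}l\varkappa^l\le(N_i\varkappa)^l/l!$, and
$$N_i\varkappa\le CN_i(\alpha/\nu_{i-1})^{2r_i}=C(\alpha/\nu_i)^{2r_i}.$$
This proves (c), with $x_*=x_k$. Property (a) holds because $T_0\le CT$.

For (b), note that all indices lie in $[0,CK^2]$. By Hoeffding's inequality, in a given block of level $i$ the empirical mean of $y^{m_i}$ over the slices is within $N_i^{-1/3}$ of the block's index, except with probability $\exp(-n^c)$. There are at most $n^C$ blocks. At level $0$, the quantity $G_0(\theta)/\alpha^2$ equals the index exactly. Each further level multiplies the error by at most $K^C$ and adds $N_i^{-1/3}$. This gives (b). ∎

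Now let $k=d$. Take $T=1$ and $\alpha=\eta\psi$, with a small constant $\eta>0$. By (3.2) and (a), we have $\alpha\le\nu$, and the arrays are admissible.

Use the priors with indices $x_*$ and $x_*+1$. By (b), $\|\theta\|_{\mathbf r}/\alpha$ concentrates at $x_*^{1/q}$ and $(x_*+1)^{1/q}$ respectively. By (c), the $\chi^2$ divergence between the observation laws is at most $e^\Lambda-1$, where $\Lambda\le C\eta^{2q}$. For small $\eta$, (4.15) gives $\mathcal R^*(n)\ge c\psi$. ∎

### 4.4 Proof of the lower bound in Theorem 2.2

Here $s=r_{k+1}/q$ is not an integer. This allows us to match about $\log n$ moments of the index $x$ while keeping the means of $x^s$ apart. Priors of this kind, with most of their mass near one end of a long interval, appear in Wu and Yang (2016) and in Han, Jiao and Mukherjee (2020). We give an explicit construction.

**Lemma 4.7.** *There are probability measures $\pi_0,\pi_1$ on $[x_*,x_*+K^2]$, with equal moments of all orders up to $K$, such that*
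$$\int x^s\,d\pi_j\le C\quad(j=0,1),\qquad\Big|\int x^s\,d(\pi_0-\pi_1)\Big|\ge c.$$

*Proof.* Let $m=\lceil s\rceil$ and
$$\mathcal Y=\{1^2,2^2,\dots,K^2\}\cup\{1/2,1/3,\dots,1/(m+3)\}.$$
For $y\in\mathcal Y$, let the signed measure $\mu$ give the point $x_*+y$ the weight
$$\mu_y=y\prod_{y'\in\mathcal Y\setminus\{y\}}(1-y/y')^{-1}.$$
This is a multiple of the divided difference at these $K+m+2$ points, so it annihilates polynomials of degree at most $K+m$. Partial fractions give
$$\int\frac{\mu(dx)}{x+t}=\prod_{y\in\mathcal Y}\Big(1+\frac{x_*+t}y\Big)^{-1},\qquad t\ge0.\tag{4.18}$$

The product formula for the sine gives $\prod_{i\ge1,\,i\ne j}|1-j^2/i^2|=1/2$. For $j\le K$, omitting the factors with $i>K$ increases this product. Each of the $m+2$ small points $y'$ satisfies $|1-j^2/y'|\ge j^2$. Hence $|\mu_{j^2}|\le2j^{-2m-2}$. The weights at the small points are bounded uniformly in $K$. Therefore
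$$\int(1+x^s)\,d|\mu|\le C.\tag{4.19}$$

For $x>0$ we have
$$x^s=c_s\int_0^\infty\frac{x^m}{x+t}\,t^{s-m}dt,\qquad c_s=\frac{\sin\pi(m-s)}\pi>0.$$
The function $x^m/(x+t)$ differs from $(-t)^m/(x+t)$ by a polynomial in $x$ of degree below $m$. By (4.18),
$$\Big|\int x^sd\mu\Big|=c_s\int_0^\infty t^s\prod_{y\in\mathcal Y}\Big(1+\frac{x_*+t}y\Big)^{-1}dt\ge c.$$
For the last inequality, restrict the integral to $t\le1$ and use $\sum_{y\in\mathcal Y}1/y\le C$.

The positive and negative parts of $\mu$ have equal mass. Divide both by the constant in (4.19), and add the missing mass at $x_*$ to each. The resulting measures are $\pi_0$ and $\pi_1$. ∎

Let $\psi=\psi_n(1)$ and $A=K\psi$. Apply Proposition 4.1 with $T=K^2$ and $\alpha=\eta\psi$. For a small constant $\eta$, we have $\alpha\le\nu$, and the entries are bounded by $A$.

We define two priors on the full array, one for each $j\in\{0,1\}$. Independently for each of the $N_{k+1}\cdots N_d$ outer cells of level $0$, draw $x$ from $\pi_j$, and fill the corresponding inner block using the prior with index $x$.

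*The norms are separated.* By (b), with probability $1-o(1)$, the quantity $G(\theta)/\alpha^q$ is within $n^{-c}$ of the index in every block. Apply Hoeffding's inequality to the averages of $x^s$ along direction $k+1$, simultaneously for all values of the remaining coordinates. With probability $1-o(1)$, we obtain
$$\|\theta\|_{\mathbf r}=\alpha\Big[\Big(\int x^sd\pi_j\Big)^{1/r_{k+1}}+o(1)\Big].$$
By Lemma 4.7, the two values differ by at least $c\alpha$. The exponents $r_{k+2},\dots,r_d$ play no role, since they act on a nearly constant function.

*The observation laws are close.* By (3.2),
$$\Lambda T^2\le C\eta^{2q}K^{4-q\vartheta}=\begin{cases}C\eta^{2q}K,&k\ge1,\\ C\eta^4K^2,&k=0.\end{cases}$$
Use $l!\ge(l/e)^l$, and the denominator $(2l)!$ when $k=0$. In both cases, the coefficients in (4.16) satisfy $c_lT^{2l}\le(C\eta)^l$ for $l>K$. The Cauchy–Schwarz inequality and the equality of moments give
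$$\Big\|\int P_x\,(\pi_0-\pi_1)(dx)\Big\|_1^2\le\sum_{l>K}c_l\Big(\int(x-x_*)^l\,d(\pi_0-\pi_1)\Big)^2\le\sum_{l>K}(C\eta)^l.$$
Choosing $\eta$ small makes this less than any prescribed negative power of $n$. There are at most $n^C$ independent blocks, so the total variation distance between the laws of all the observations tends to zero.

By (4.15), $\mathcal R^*(n)\ge c\,\psi_n(1)$. ∎
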